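# Avoiding Redundant Work in Computing Krylov Subspaces on Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much arithmetic must be repeated to compute $[Ax,A^2x,\dots,A^kx]$ in a few rounds of communication, when the graph of $A$ is a $d$-dimensional mesh with $n^d$ points. The algorithms PA1 and PA2 in the work of Demmel, Hoemmen, Mohiyuddin and Yelick use one round and repeat a fraction $\Theta(k/m)$ of the work, where $m^d$ is the number of points per processor. We consider all algorithms that evaluate the vector entries by the usual recurrence, give no processor more than twice its share of the work, and may choose where inputs and outputs reside.

With $R$ rounds, $1\le R<d$, and $O(W)$ words per processor, the least possible fraction of repeated work is
$$\Theta\big((k^d/W)^{(R+1)/(d-R)}\big).$$
This holds for fixed dimension and stencil width, $1\ll k\ll m$ and $km^{d-1}\le W\le m^d$, provided $W$ is below a threshold of order $k^Rn^{d-R}$. Above a threshold of the same order, no work need be repeated. The algorithm attaining the bound uses $O(1)$ messages per processor and is load balanced in every phase. The lower bound is topological.

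We also show that the freedom to place the outputs is essential. If each row of the basis must end up on a single processor, then for large $k$ and many processors, no fixed number of rounds improves the order of PA2's redundant work without raising the order of its bandwidth cost.

## 1 Introduction

We want to know the price, in redundant arithmetic, of computing the Krylov basis $[Ax,\dots,A^kx]$ with a latency cost independent of $k$. Suppose the graph of $A$ is a mesh with $n^d$ points, there are $p$ processors, and $m=n/p^{1/d}$. The conventional algorithm takes $k$ rounds of communication. Each processor evaluates $km^d$ vector entries and moves $\Theta(km^{d-1})$ words.

Demmel, Hoemmen, Mohiyuddin and Yelick [2] study two algorithms that move about as many words in a single round. PA1 uses ghost zones and increases the arithmetic by a fraction $\Theta(k/m)$. PA2 halves this fraction. Redundant work is a main reason why the best $k$ in their performance models is finite.

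PA2 minimizes redundant work under a convention of [2]: the entries $x_y,(Ax)_y,\dots,(A^kx)_y$ all belong to one processor. We call this *fixed affinity*. Some uses of the kernel, such as a QR factorization of the basis, want fixed affinity. Others do not. Sometimes only $A^kx$ is needed. For symmetric $A$, the Gram matrix of the basis consists of inner products of equal or consecutive powers, and whoever evaluates $(A^{i+1}x)_y$ already holds $(A^ix)_y$.

Without fixed affinity, $d$ rounds are known to suffice with no redundancy at all [1, 16]. We ask what the least redundancy is when there are fewer rounds, in particular the one round that PA2 uses.

Let $\rho$ be the redundant work as a fraction of the useful work. Fix $d$ and the stencil width, and let $C\le k\le cm$ for suitable constants. Let $1\le R<d$ and $km^{d-1}\le W\le m^d$. Consider algorithms that use the usual recurrence and evaluate at most $2km^d$ entries per processor. With $R$ rounds and $O(W)$ words per processor, the optimum is
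$$\rho=\Theta\Big(\big(k^d/W\big)^{\frac{R+1}{d-R}}\Big)\quad\text{if } W\le c\,k^Rn^{d-R},\qquad\qquad \rho=0\quad\text{if } W\ge C\,k^Rn^{d-R}. \tag{1}$$
The lower bound for $W=m^d$ holds even if any number of words may be sent. These are Theorems 1 and 2. The table gives the resulting orders of $\rho$ when there are enough processors for the first case of (1) to apply.

| Mesh | Rounds | PA2 [2] | Optimum with $O(km^{d-1})$ words | Optimum with unlimited words |
|---|---|---|---|---|
| 2D | 1 | $k/m$ | $(k/m)^2$ | $(k/m)^4$ |
| 3D | 1 | $k/m$ | $(k/m)^2$ | $(k/m)^3$ |
| 3D | 2 | | $(k/m)^6$ | $(k/m)^9$ |

Three consequences stand out.

- With one round, and messages and words within a constant factor of PA2's, the redundant fraction can be squared in every dimension $d\ge2$. On a large machine it cannot be reduced further.
- On a large enough machine, $d$ rounds are necessary to eliminate redundancy.
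- In 3D with $O(km^2)$ words, two rounds eliminate redundancy up to $p=\Theta((m/k)^3)$ processors, and not beyond.

The reason for (1) is geometric. With $R$ rounds, work must be repeated only near *junctions*, where $R+2$ parts of the partition meet. So the partition should have few junctions, as well as the usual small surface. Ordinary bricks achieve this for one round and $O(km^{d-1})$ words. In general they do not: in 3D with two rounds they give $(k/m)^3$, whereas a mixture of compact parts and long thin ones gives $(k/m)^6$.

Our results are asymptotic. We have not optimized the constants of the general partition, and we report no implementation.

Section 2 gives the algorithm, PA3, first on examples and then on general graphs, and constructs the optimal partition. Section 3 proves the lower bounds, including the one for fixed affinity (Theorem 3). Earlier work is compared with ours in Section 4.

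### 1.1 Model Problems

The mesh is a cube of $n^d$ points in $\mathbb Z^d$, and distances are measured in the maximum norm. The pattern of $A$ is symmetric. It contains the $(2d+1)$ point stencil, including the diagonal, and is contained in the $(2b+1)^d$ point stencil. Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $d$ and $b$ unless we say otherwise.

We use the dependency graph $G$ of [2]. Its vertex $(y,i)$, of *level* $i\in\{0,\dots,k\}$, stands for $(A^ix)_y$. The *predecessors* of $(y,i)$ are the $(y',i-1)$ with $A_{yy'}\ne0$. Vertices of level 0 are *inputs*. The vertices with a given $y$ form *column* $y$. A vertex depends only on columns within distance $\kappa=bk$ of its own.

A *schedule with $R$ rounds* first gives each input to a processor of its choice, and then runs phases $0,\dots,R$. During a phase, a processor may evaluate any vertex whose predecessors it holds. During round $j$, just before phase $j$, processors send one another values that they hold. Every noninput vertex must be evaluated at least once. Rows of $A$ may be replicated in advance, as in PA1 and PA2.

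The *load* of a processor is its number of evaluations. Its words and messages include both those sent and those received. We define $\rho$ by writing the sum of the loads as $(1+\rho)kn^d$.

A schedule is *balanced* if the processors' evaluation counts are equal in each phase $j\ge1$ and differ by at most one in phase 0. A balanced schedule has $\lceil(1+\rho)km^d\rceil$ evaluations on its critical path, so savings in $\rho$ are not lost to idle time.

## 2 Parallel Algorithms

### 2.1 1D and 2D meshes

Let $A$ be tridiagonal. Suppose one processor holds $x_y$ for $y\le0$ and another holds $x_y$ for $y\ge1$. The vertices that depend on both form the wedge $-i<y\le i$. PA2 splits the wedge down the middle, and each side recomputes part of the other half.

Instead, the right processor can send the $2k$ values $(i+1,i)$ and $(i+2,i)$, for $0\le i<k$. The left processor then evaluates the entire wedge. This is split tiling [7]. It takes one round and repeats nothing.

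In 2D, arrange $m$-by-$m$ squares like bricks, with alternate rows shifted by $m/2$. Assume $k\ll m$ and ignore the mesh boundary. Every vertex depends on at most three bricks. A vertex that depends on one brick is evaluated before communicating. The wedge between two bricks is evaluated by one of them after one round.

Vertices that depend on three bricks occur only near the T-junctions, of which there are two per brick. They could wait for a second round. Alternatively, one of the three bricks can evaluate them at once, by recomputing the ends of the adjacent wedges. This costs $O(k^3)$ evaluations per processor, against $\Theta(k^2m)$ for PA2.

### 2.2 General Graphs

The same rule makes sense for any matrix with a symmetric pattern and a nonzero diagonal. Let $R\ge1$. Partition the unknowns into *pieces* and order the pieces arbitrarily. For now, treat each piece as a processor.

Let $\Lambda(v)$ be the set of pieces containing an input on which the vertex $v$ depends. For an input, this is just its own piece. Let $\mathrm{lead}(v)$ be the first piece of $\Lambda(v)$. Define
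$$G_j(P)=\{v:\ |\Lambda(v)|=j+1,\ \mathrm{lead}(v)=P\}\qquad(0\le j<R),$$
$$G_R(P)=\{u:\ |\Lambda(u)|\ge R+1,\ u\text{ equals or is an ancestor of some }v\text{ with }\mathrm{lead}(v)=P\}.$$

```
Alg PA3: R rounds, general graph (code for piece P)
  ... P starts with its own entries of x
  evaluate the noninput vertices of G_0(P), lowest level first
  for j = 1 to R
      to each other piece P', send the predecessors u of vertices in G_j(P')
          that have lead(u) = P and |Λ(u)| <= j
      receive the corresponding messages
      evaluate G_j(P), lowest level first
  endfor
```

Call a set $U$ of vertices *upward closed* if it contains the successors of its members. Its *frontier* consists of the vertices outside $U$ that have a successor in $U$. For each piece $P$, the set $U_P=\{v:P\in\Lambda(v)\}$ is upward closed.

**Lemma 1.** *PA3 is a schedule with $R$ rounds. A vertex is evaluated more than once only if it is an ancestor of some $v$ with $|\Lambda(v)|\ge R+2$. Every vertex that is sent lies on the frontier of some $U_P$. The frontier of any upward closed set has at most two vertices in each column.*

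**Proof:** Every noninput vertex is evaluated by its lead. Let $u$ be a predecessor of $v\in G_j(P)$, so that $\Lambda(u)\subseteq\Lambda(v)$. If $|\Lambda(u)|\ge j+1$, then $u\in G_j(P)$. For $j<R$ this is because $\Lambda(u)=\Lambda(v)$, and for $j=R$ it holds by definition.

Otherwise $\mathrm{lead}(u)$ holds $u$ before round $j$, and sends it if necessary. In this case $u$ is on the frontier of $U_{P'}$ for any $P'\in\Lambda(v)\setminus\Lambda(u)$.

Suppose $u$ is evaluated by $P\ne\mathrm{lead}(u)$. Then $|\Lambda(u)|\ge R+1$, and $u$ is an ancestor of a vertex $v$ with a different lead. Hence $\Lambda(v)$ strictly contains $\Lambda(u)$.

Finally, let $(y,i)$ be the lowest frontier vertex of $U$ in column $y$, with successor $(y',i+1)\in U$. The pattern is symmetric with nonzero diagonal, so every vertex of column $y$ of level at least $i+2$ is in $U$. $\square$

### 2.3 Optimizing the Partition in PA3

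We return to meshes and assume $1\le R<d$. We will confine the junctions to the neighborhood of the codimension $R+1$ faces of a coarse grid of spacing $L$.

The starting point is to group the points of a coarse box by their $R$ smallest distances to its walls. For $d=2$ and $R=1$, the groups are concentric square rings. If the groups have thickness about $k$, their total surface is too large. If they have a larger thickness $w$, each may be too large for one processor.

We therefore keep intact only the thin part of each group that lies near the codimension $R$ faces of a fine grid of spacing $w$. The rest of the group is cut into shorter pieces. The lengths decrease through successive layers, so that no piece has many neighbors.

#### 2.3.1 The partition

Put $T=3(d+2)\kappa$, and call $t=3\kappa,6\kappa,\dots,T$ the *thresholds*. The parameters are integers $w\ge10T$, $J\ge0$ and $s\ge16(R+1)$, with $s$ a multiple of 16. Set
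$$\ell=2^Js,\qquad L=\ell w/2,\qquad s_e=2^{J-e}s\quad(0\le e\le J).$$

For $y\in\mathbb Z^d$, let $\nu_1(y)\le\dots\le\nu_d(y)$ be the sorted distances of its coordinates from $w\mathbb Z$. Let $\mu_1(y)\le\dots\le\mu_d(y)$ be their sorted distances from $L\mathbb Z$. All these functions are 1-Lipschitz.

For a threshold $t$, define
$$\psi_t(\xi)=\begin{cases}2j&\text{if }|\xi-jw|\le t,\\ 2j+1&\text{if }jw+t<\xi<(j+1)w-t,\end{cases}$$
and apply $\psi_t$ to points coordinatewise. Thus $z=\psi_t(y)$ names a face of the fine grid, and $\|y-zw/2\|\le w/2$. As $t$ increases, $\psi_t(\xi)$ changes at most once. The change is by $\pm1$, and occurs only if $\mathrm{dist}(\xi,w\mathbb Z)\le T$.

For $z\in\mathbb Z^d$, let $g(z)$ be the sorted list of the $R$ smallest numbers $\mathrm{dist}(z_i,\ell\mathbb Z)$. For such a list $\gamma$, let $\theta(\gamma)$ be the least $\theta\ge1$ such that neither $\theta-1$ nor $\theta$ occurs in $\gamma$. One of the pairs $\{0,1\},\dots,\{2R,2R+1\}$ misses $\gamma$, so $\theta(\gamma)\le2R+1$.

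The *layer* $e_t(y)$ is $\lfloor(\nu_R(y)-t)/T\rfloor$, clipped to the range $[0,J]$. The *label of $y$ at threshold $t$* is
$$f_t(y)=\Big(e,\ \gamma,\ \big(\lfloor (z_i-\theta(\gamma))/s_e\rfloor\big)_{i=1}^d\Big),\qquad\text{where } e=e_t(y),\ z=\psi_t(y),\ \gamma=g(z).$$

Call $t$ *good* for $y$ if $|\nu_i(y)-t|>\kappa$ for all $i$ and $\mathrm{dist}(\nu_R(y)-t,T\mathbb Z)>\kappa$. Each of these $d+1$ conditions excludes at most one of the $d+2$ thresholds, so a good threshold exists. Let $t(y)$ be the least one. **The pieces are the level sets of $y\mapsto f_{t(y)}(y)$.**

The surfaces and junctions of this partition lie in the following two sets:
$$E=\{y:\nu_1\le T\ \text{ or }\ \nu_R<(J+1)T\},\qquad D=\{y:\nu_{R+1}\le T\ \text{ and }\ \mu_{R+1}<(R+1)w\}.$$

**Lemma 2.** *The ball of radius $\kappa$ about $y$ meets at most $d+2$ pieces. It meets one piece if $y\notin E$, and at most $R+1$ pieces if $y\notin D$.*

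**Proof:** If $t$ is good for $y'$, then $\psi_t$ and $e_t$, and hence $f_t$, are constant within distance $\kappa$ of $y'$. So every piece meeting the ball has label $f_t(y)$ for some threshold $t$. This proves the first claim. If $y\notin E$, then neither $\psi_t(y)$ nor $e_t(y)=J$ depends on $t$, which proves the second.

For the third claim, let $y\notin D$. We show that $f_t(y)$ changes at most $R$ times as $t$ runs through the thresholds.

1. *Suppose $\nu_R>T$.* Then $z=\psi_t(y)$ changes at most $R-1$ times. The layer changes at most once, since the thresholds span an interval shorter than $T$.

2. *Suppose $\nu_R\le T<\nu_{R+1}$.* Then the layer is always 0, and $z$ changes at most $R$ times.

3. *Suppose $\nu_{R+1}\le T$.* Then the layer is always 0, and $\mu_{R+1}\ge(R+1)w$. The function $\psi_t$ is odd and nondecreasing, and $\psi_t(\xi+L)=\psi_t(\xi)+\ell$. Therefore
$$\mathrm{dist}(\psi_t(\xi),\ell\mathbb Z)=\psi_t(\mathrm{dist}(\xi,L\mathbb Z)).$$
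It follows that $\gamma=(\psi_t(\mu_1),\dots,\psi_t(\mu_R))$, which changes at most $R$ times.

   It remains to show that the label cannot change while $\gamma$ stays the same. Since $s_0=\ell$, such a change requires some $z_i$ to move between $\theta-1$ and $\theta$ modulo $\ell$. Then $\mathrm{dist}(z_i,\ell\mathbb Z)\in\{\theta-1,\theta\}$. This number does not occur in $\gamma$, so it is at least the $(R+1)$st smallest distance. That distance is $\psi_t(\mu_{R+1})\ge2R+2$, contradicting $\theta\le2R+1$. $\square$

#### 2.3.2 The cost of a piece

From now on we require
$$2^{J(d-R)}\le (w/T)^{R-1},\qquad w\le n,\qquad L\le4n, \tag{2}$$
and we write
$$V=s^{d-R}w^d,\qquad B=VT/w.$$
These will bound the volume of a piece and its word count. Let $P^+$ be the set of points within distance $2\kappa$ of $P$.

**Lemma 3.** *Every piece $P$ satisfies $|P^+|=O(V)$ and $|P^+\cap E|=O(B)$. Only $O(1)$ pieces come within $3\kappa$ of $P$. A cube of side $n$ meets $O(n^d/V)$ pieces.*

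**Proof:** Let $P$ have layer $e$ and list $\gamma$. The third entry of its label confines $z$ to a box of side $s_e\le\ell$. The list confines $R$ of the coordinates, which can be chosen in $O(1)$ ways, to at most two values each. So there are $O(s_e^{d-R})$ possible $z$, and $P^+$ is covered by that many cubes of side $2w$. Each such cube has $O(w^{d-r}X^r)$ points with $\nu_r\le X$, for any $X\ge1$.

If $e<J$, then $\nu_R\le(e+3)T$ on $P^+$. By (2),
$$|P^+|=O\big(2^{(J-e)(d-R)}s^{d-R}w^{d-R}(e+3)^RT^R\big)=O\big(2^{-e}(e+3)^RB\big)=O(B).$$
If $e=J$, then $|P^+|=O(V)$. Since $(J+1)^R=O(2^J)=O((w/T)^{R-1})$, we also get
$$|P^+\cap E|=O\big(s^{d-R}\,[\,w^{d-1}T+w^{d-R}(J+1)^RT^R\,]\big)=O(B).$$

Take two points within distance $3\kappa$, each with its own threshold. Their layers differ by at most 2. Their vectors $z$, and hence their lists $\gamma$, differ by at most 3 in each entry. Given one label, there are thus $O(1)$ choices for the first two entries of the other. The box sides differ by a factor of at most 4, so there are also $O(1)$ choices for the third entry.

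Over a cube of side $n$, the vector $z$ ranges over a cube of side $O(n/w)$. By (2), $s_e\le8n/w$, so this range is covered by $O((n/(ws_e))^d)$ cubes of side $s_e$. On each of them $g$ takes $O(s_e^R)$ values, and each value gives at most $2^d$ labels of layer $e$. Layer $e$ therefore has $O(2^{-(J-e)(d-R)}n^d/V)$ pieces meeting the cube. Summing over $e$ finishes the proof. $\square$

Call the cubes $wz+\{0,\dots,w-1\}^d$ *tiles*. We place the mesh so that each coordinate starts at $L/4+o$, where $0\le o<w$. Since $L/4$ is a multiple of $w$, we can choose $o$ so that the first and last tiles in each direction share $w+(n\bmod w)$ mesh coordinates as evenly as possible. Every tile that meets the mesh then meets it in a box with sides at least $w/2-1$. We restrict the pieces to the mesh and run PA3.

**Lemma 4.** *Each piece exchanges $O(1)$ messages and $O(B)$ words, and performs $O(kV)$ evaluations. Only $O(kB)$ of its evaluations are in columns of $E$, and these include all those after phase 0. If $L\ge2n$ then $\rho=0$. Otherwise $\rho=O((k/L)^{R+1})$.*

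**Proof:** A piece $P$ evaluates vertices only in columns of $P^+$. After phase 0 it evaluates only vertices with $|\Lambda|\ge2$, and their columns are in $E$ by Lemma 2. Lemma 3 now gives the evaluation counts.

Suppose $P'$ sends $u$ to $P$, for use by a successor in column $y$. Then $y\in E$, and $y$ is within $\kappa$ of $P'$ and within $2\kappa$ of $P$. So each piece has $O(1)$ partners. Also, every vertex that a piece $P$ sends or receives is within distance $b$ of $P^+\cap E$, which leaves $O(B)$ columns. By Lemma 2, each column meets the frontiers of $O(1)$ of the sets $U_{P''}$. By Lemma 1, it contributes $O(1)$ words.

By Lemmas 1 and 2, work is repeated only within distance $\kappa$ of mesh points in $D$. Each vertex is evaluated $O(1)$ times.

If $L\ge2n$, all mesh coordinates lie in $[L/4,\,3L/4+w]$. Then $\mu_1\ge L/4-w\ge(R+1)w$ on the mesh, so the mesh misses $D$.

Otherwise, the repeated work lies in the $L$-periodic set
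$$\{\nu_{R+1}\le2T,\ \ \mu_{R+1}\le(R+2)w\}.$$
Choose, in one of $O(1)$ ways, $R+1$ coordinates to satisfy the first condition and $R+1$ to satisfy the second. For a single coordinate, the first condition has density $O(T/w)$, the second has density $O(w/L)$, and both together have density $O(T/L)$. The set therefore has density $O((T/L)^{R+1})$. Since $L<2n$, it contains $O(n^d(k/L)^{R+1})$ mesh points. $\square$

#### 2.3.3 Balancing the load

Pieces have different sizes, so assigning them to processors could create an imbalance far larger than $\rho$. The next lemma removes it without repeating any more work.

**Lemma 5.** *Let $\eta>0$ be a sufficiently small constant. Suppose $2^{-d}\eta m^d\le V\le\eta m^d$ and $T\le\eta w$. Then the schedule of Lemma 4 can be turned into a balanced schedule on $p$ processors with the same $R$ and $\rho$. Each processor exchanges $O(1)$ messages and $O(km^d/w)$ words.*

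**Proof:** Until the last sentence of the proof, hidden constants do not depend on $\eta$.

*Assigning the pieces.* Sort the pieces by decreasing load and deal them cyclically to the processors. Each processor gets $O(1/\eta)$ pieces. Processor loads differ by at most the largest load of a piece, which is $O(\eta km^d)$. Each processor has $O(kB/\eta)=O(\eta km^d)$ evaluations in columns of $E$. Let $\Delta=O(\eta km^d)$ be an integer exceeding both bounds by at least one.

*Finding movable work.* For small $\eta$, each processor has at least $km^d/2$ evaluations in columns outside $E$. The points of a tile that are outside $E$ all lie in one piece. So each processor owns this part of at least $m^d/(2w^d)$ tiles.

By (2), $J=O(\log(w/T))$, so $(J+1)T\le w/10$ for small $\eta$. Each of these tiles thus contains a cube of side at least $w/4$ that lies in the mesh and misses $E$. Inside it choose two cubes of side $\lfloor w/20\rfloor$ whose $2\kappa$-neighborhoods are disjoint and also lie inside it.

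The *cone* of such a cube consists of its inputs and all vertices depending on them. A cone is upward closed. Its owner obtains it and its frontier in phase 0, and sends none of its vertices. Each processor has $\Omega(km^d)$ noninput vertices in the first cones of its tiles, and as many in the second cones. For small $\eta$, both supplies exceed $3R\Delta$.

*Moving an exact amount of work.* Order the points of a cube lexicographically. For each point in turn, list the not yet listed vertices that equal or depend on its input, highest level first. Every initial segment $U$ of this list is upward closed.

Let $X$ be the set of points whose turn is complete. The frontier of $U$ lies in columns that are outside $X$ and within $2\kappa$ of $X$ or of the next point. Since $X$ is a union of at most $d$ boxes, there are $O(kw^{d-1})$ such columns. By Lemma 1 the frontier has $O(kw^{d-1})$ vertices.

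To move $U$ to another processor, give that processor the inputs in $U$ at the start. Send it the frontier in round 1, and let it evaluate $U$ in phase 1. Using $O((m/w)^d)$ first cones, a processor can in this way pass on any prescribed number of evaluations up to $2\Delta$. This takes one message of $O(km^d/w)$ words.

*Equalizing the loads.* Give each processor the average load, rounded up or down, as a target, so that the total is preserved. The excesses over the targets lie in $[-\Delta,\Delta]$ and sum to zero.

Order the processors so that all partial sums of the excesses lie in $[0,2\Delta]$. To do so, take a positive excess whenever the current sum is below $\Delta$ and one remains, and otherwise take a nonpositive excess. Let each processor pass its partial sum of evaluations to the next. Every processor then meets its target.

*Equalizing the phases.* Each processor now has at most $3\Delta$ evaluations in each phase $j\ge1$. Raise these counts to exactly $3\Delta$ by postponing evaluations in its second cones. Take them highest level first, and fill phases $R,R-1,\dots,1$ in that order. This respects the dependencies and needs no communication. The schedule is now balanced.

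Once $\eta$ is fixed, the message and word counts follow from Lemma 4. $\square$

**Theorem 1.** *There are constants $c,C>0$ with the following property. Let $1\le R<d$, $k\le cm$ and $km^{d-1}\le W\le m^d$. Then there is a balanced schedule with $R$ rounds, with $O(1)$ messages and $O(W)$ words per processor, and with*
$$\rho=O\big((k^d/W)^{(R+1)/(d-R)}\big).$$
*Its loads are at most $2km^d$. If $W\ge Ck^Rn^{d-R}$, then $\rho=0$.*

**Proof:** Fix $\eta$ small enough for Lemma 5. Put
$$w(s)=\big\lfloor(\eta m^d/s^{d-R})^{1/d}\big\rfloor,\qquad s_*=16(R+1),\qquad w_*=\max\big(T/\eta,\ w(s_*)\,km^{d-1}/W\big).$$
Then $w_*=\Theta(km^d/W)$, and $w_*\le w(s_*)$ if $c$ is small.

We always take $w=w(s)$. Start with $s=s_*$ and $J=0$, so that $L\le n$ if $\eta$ is small. First double $s$ as long as $L<2n$ and $w(2s)\ge w_*$. Then increase $J$ by one as long as $L<2n$ and the first inequality of (2) remains true.

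Each step at most doubles $L$. So (2) and the hypotheses of Lemma 5 hold at the end. Since $w\ge w_*$, the word count is $O(W)$.

If we end with $L\ge2n$, then $\rho=0$. Otherwise $w=\Theta(w_*)$ and $2^{J(d-R)}=\Theta((w/T)^{R-1})$, and therefore
$$L^{d-R}T^R=\Theta(s^{d-R}w^{d-1}T)=\Theta(m^dT/w)=\Theta(W).$$
This is incompatible with $L<2n$ if $W\ge Ck^Rn^{d-R}$. It also gives $k/L=\Theta((k^d/W)^{1/(d-R)})$, so Lemma 4 yields the bound on $\rho$.

Finally, $k^d/W\le c^{d-1}$. For small $c$ we thus have $\rho\le1/2$, and the loads are at most $2km^d$. $\square$

## 3 Lower Bounds

An arbitrary schedule need not come from a partition of the mesh. We first extract a partition from it, in which junctions cost redundant work and surfaces cost words. We then show that parts of small volume and surface must form many junctions.

### 3.1 From Schedules to Partitions

Take any schedule with $R$ rounds, and assume $k\ge3d(R+1)$. Put
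$$h=\Big\lfloor\frac{k}{3(R+1)}\Big\rfloor,\qquad a=\lfloor h/d\rfloor,\qquad I_j=\{3hj+h+1,\dots,3hj+2h\}\quad(0\le j\le R).$$
For fixed $R$, both $h$ and $a$ are $\Theta(k)$. Call a column *heavy* if at least $h$ of its vertices are evaluated more than once, and *light* otherwise.

**Lemma 6.** *Each mesh point $y_0$ can be given a processor $\pi(y_0)$ and an index $j(y_0)\in\{0,\dots,R\}$ so that the following hold.*

1. *Processor $\pi(y_0)$ evaluates every $(y,i)$ with $\|y-y_0\|\le a$ and $i\in I_{j(y_0)}$.*
2. *If column $y$ is light, then $\pi$ takes at most $R+1$ values within distance $a$ of $y$. If it takes at least two, each of these processors sends or receives a vertex of column $y$.*

**Proof:** Let $\tau(v)$ be the first phase in which $v$ is evaluated, with $\tau=0$ on inputs. It does not decrease from a vertex to a successor.

Let $j=j(y_0)$ be the least index with $\tau(y_0,3h(j+1))\le j$. It exists because $\tau\le R$. By minimality, or trivially if $j=0$, we have $\tau(y_0,3hj)\ge j$. So both values equal $j$. Let $\pi(y_0)$ be a processor that evaluates $(y_0,3h(j+1))$ in phase $j$.

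A vertex $(y,i)$ as in claim 1 has $\|y-y_0\|_1\le h$. It therefore lies on a dependency path between these two vertices of column $y_0$, and $\tau=j$ along the whole path. No noninput vertex of the path can be sent before phase $j$. Following the path downward, we see that $\pi(y_0)$ evaluates each of them itself. This proves claim 1.

Now let column $y$ be light. Two points within distance $a$ of $y$ that have the same index must have the same processor. Otherwise claim 1 would give $h$ repeated vertices in column $y$. So at most $R+1$ processors occur.

Suppose $q\ne q'$ both occur, with indices $j<j'$. Since the column is light, it has a vertex with level in $I_j$ evaluated only by $q$, and one with level in $I_{j'}$ evaluated only by $q'$. Walk up the column from the first to the second.

At some step, a vertex evaluated only by $q$ is followed by one evaluated by another processor, so $q$ sends the former. At some step, a vertex not evaluated by $q'$ is followed by one that is, so $q'$ receives the former. $\square$

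### 3.2 Counting Junctions

Label the points of $\{0,\dots,\lambda\}^d$ arbitrarily. Triangulate each $j$-dimensional face of each unit cube in the standard way. Its $j!$ simplices are spanned by the monotone edge paths from its lowest corner to its highest.

Let $N_j$ be the number of these $j$-simplices that carry $j+1$ different labels. Let $N_j(q)$ count those among them that carry label $q$.

The next lemma adapts the filling argument of Gromov [3], as used by Karasev [5] and Matdinov [10]. Their results assume that there are no junctions. We need an inequality in which junctions appear as an error term.

**Lemma 7.** *For every $0\le R<d$ there is a label $q$ such that*
$$(\lambda+1)^d\ \le\ \sum_{j=0}^R j!\,(d\lambda)^jN_j(q)\ +\ (R+1)!\,(d\lambda)^{R+1}N_{R+1}.$$

**Proof:** We use cubical cochains modulo 2. Write $\delta$ for the coboundary and $|\phi|$ for the size of the support of $\phi$.

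*A random filling operator.* On the path $\{0,\dots,\lambda\}$, choose a base point $o$ and define two linear maps.

- The map $\epsilon_o$ sends a 0-cochain to the constant equal to its value at $o$. It sends 1-cochains to zero.
- The map $\sigma_o$ sends a 1-cochain to the function whose value at $y$ is its sum over the edges between $o$ and $y$. It sends 0-cochains to zero.

Then $\delta\sigma_o+\sigma_o\delta=1+\epsilon_o$, and $\delta\epsilon_o=\epsilon_o\delta=0$.

The cochains of the cube are the $d$-fold tensor product of those of the path. Choose $o_1,\dots,o_d$ independently and uniformly, and put
$$H=\sum_{i=1}^d\epsilon_{o_1}\otimes\dots\otimes\epsilon_{o_{i-1}}\otimes\sigma_{o_i}\otimes1\otimes\dots\otimes1 .$$
The sum $\delta H+H\delta$ telescopes to $1+\epsilon_{o_1}\otimes\dots\otimes\epsilon_{o_d}$. This is the identity in positive degrees.

For the indicator of one vertex or edge of the path, the image under $\epsilon_o$ has expected size at most 1, and the image under $\sigma_o$ has size at most $\lambda$. Hence $\mathbb E|H\phi|\le d\lambda|\phi|$ for every cochain $\phi$. In particular, every cocycle $\zeta$ of positive degree equals $\delta\phi$ for some $\phi$ with $|\phi|\le d\lambda|\zeta|$.

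*Cochains of the labeling.* Let $S$ be a set of $j+1$ labels. Define $\chi_S$ on a $j$-face as the parity of the number of its simplices that carry exactly the labels $S$.

A $(j+1)$-simplex has one facet labeled $S$ if it carries $S$ and one further label. Otherwise it has zero or two. When we sum over the simplices of a $(j+1)$-face, interior facets cancel, so
$$\delta\chi_S=\sum_{q\notin S}\chi_{S\cup\{q\}}. \tag{3}$$

*Descent.* Choose a single $H$ with $\sum_{|S|=R+2}|H\chi_S|\le d\lambda N_{R+1}$. Put $\phi_S=H\chi_S$ for $|S|=R+2$. For $j=R,R-1,\dots,0$ and $|S|=j+1$, define
$$\zeta_S=\chi_S+\sum_{q\notin S}\phi_{S\cup\{q\}}.$$
We check next that $\zeta_S$ is a cocycle. If $j\ge1$, we then choose $\phi_S$ with $\delta\phi_S=\zeta_S$ and $|\phi_S|\le d\lambda|\zeta_S|$, and continue.

For $j=R$, linearity of $H$ and (3) give $\zeta_S=\chi_S+H\delta\chi_S$. This is a cocycle because $\delta H\delta\chi_S=\delta\chi_S$. For $j<R$,
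$$\delta\zeta_S=\sum_{q\notin S}\big(\chi_{S\cup\{q\}}+\zeta_{S\cup\{q\}}\big)=\sum_{q\notin S}\ \sum_{q'\notin S\cup\{q\}}\phi_{S\cup\{q,q'\}}=0,$$
since each term occurs twice.

The 0-cocycles $\zeta_{\{q\}}$ are constant functions. Their sum is $\sum_q\chi_{\{q\}}=1$, again because each $\phi_{\{q,q'\}}$ occurs twice. So some $q$ has $|\zeta_{\{q\}}|=(\lambda+1)^d$.

For this $q$ and $j\le R$, let $\Phi_j$ be the sum of $|\zeta_S|$ over the sets $S\ni q$ of size $j+1$. Put $\Phi_{R+1}=N_{R+1}$. A set of size $j+2$ containing $q$ has $j+1$ subsets of size $j+1$ containing $q$. Therefore
$$\Phi_j\le N_j(q)+(j+1)\,d\lambda\,\Phi_{j+1}\qquad(0\le j\le R).$$
Expanding this recurrence from $\Phi_0=(\lambda+1)^d$ proves the lemma. $\square$

### 3.3 Optimality of PA3

To combine the two lemmas, pack the mesh with $\lfloor n/(a(\lambda+1))\rfloor^d$ disjoint cubes of side $a(\lambda+1)$, called *blocks*. In each block, sample $\pi$ at spacing $a$, starting from the lowest corner. This gives a labeling of $\{0,\dots,\lambda\}^d$.

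A sample point $y_0$ accounts for $ha^d$ evaluations by $\pi(y_0)$ in the columns $y_0+\{0,\dots,a-1\}^d$. These sets of columns are disjoint. So if loads are at most $2km^d$, then
$$N_0(q)=O((m/k)^d)\quad\text{for every processor } q. \tag{4}$$

A *cell* is a unit cube of the sample grid. We associate with it the $a^d$ columns just assigned to its lowest corner. Each of these columns is within distance $a$ of all corners of the cell. Every simplex lies in a cell, and each cell contains $O(1)$ simplices.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $1\le R<d$, $3d(R+1)\le k\le m$, $km^{d-1}\le W\le m^d$ and $W\le ck^Rn^{d-R}$. Then every schedule with $R$ rounds, loads at most $2km^d$, and at most $W$ words per processor has*
$$\rho=\Omega\big((k^d/W)^{(R+1)/(d-R)}\big).$$
*For $W=m^d$, the conclusion holds with no restriction on words.*

**Proof:** Let $\lambda=\lceil K(W/k^d)^{1/(d-R)}\rceil$ for a large constant $K$. Since $W/k^d\ge(m/k)^{d-1}\ge1$ and $R\ge1$, we have $\lambda\ge Km/k$. If $c$ is small in terms of $K$, then $a(\lambda+1)\le n$. So there are $\Omega((n/(a\lambda))^d)$ blocks.

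Call a cell *heavy* if at least half of its columns are heavy. Consider a block with $N$ heavy cells.

By Lemma 6, a cell with $R+2$ labels on its corners is heavy. Hence $N_{R+1}=O(N)$.

Suppose a cell is not heavy, and its corners carry $q$ and another label. Then $q$ sends or receives at least $a^d/2$ vertices in its columns. There are at most $2W/a^d$ such cells for each $q$, so
$$N_j(q)=O(N+W/k^d)\qquad(1\le j\le R).$$
For $W=m^d$ this follows from (4) alone, because $N_j(q)=O(N_0(q))$.

Lemma 7 now gives
$$\lambda^d\le C_1\big((m/k)^d+\lambda^RW/k^d+\lambda^{R+1}N\big),$$
with $C_1$ independent of $K$. Each of the first two terms in parentheses is at most $\lambda^d/K$. Taking $K\ge4C_1$ yields $N=\Omega(\lambda^{d-R-1})$.

Each heavy cell accounts for at least $ha^d/2$ redundant evaluations. Summing over the blocks gives $\Omega(kn^d\lambda^{-(R+1)})$ redundant evaluations, as claimed. $\square$

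For a schedule that uses $KW$ words, with $K\ge1$ constant, apply the theorem to $\min(KW,m^d)$. Only the constants change. Thus Theorems 1 and 2 together prove (1).

### 3.4 Fixed Affinity and Optimality of PA2

Under the convention of [2], additional rounds are much less useful. We require only that each column be held in full by some processor at the end. The schedule may still choose which one.

**Theorem 3.** *Fix any $R\ge1$, and let constants depend on $R$ as well. Let $3d(R+1)\le k\le m$, and let $p$ exceed a sufficiently large constant. Consider a schedule with $R$ rounds and loads at most $2km^d$, after which each column is held in full by some processor. Then the number of redundant evaluations plus the number of words received is $\Omega(k^2m^{d-1})$ per processor, on average.*

**Proof:** Take $\lambda=\lceil Km/k\rceil$, with $K$ so large that (4) gives $N_0(q)\le\lambda^d/2$. For large $p$ there are $\Omega((n/(a\lambda))^d)$ blocks. Lemma 7, with 0 in place of $R$, gives $N_1=\Omega(\lambda^{d-1})$ in each block. So $\Omega(n^d/\lambda)$ columns belong to cells with at least two labels.

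In such a column, Lemma 6 gives two processors that each evaluate $h$ vertices. One of the two is not the final holder of the column. The final holder must receive, or evaluate again, each of that processor's $h$ vertices. The total is $\Omega(hn^d/\lambda)=\Omega(p\,k^2m^{d-1})$. $\square$

If such a schedule uses $O(km^{d-1})$ words per processor and $k$ is large, it has $\rho=\Omega(k/m)$. PA2 attains this order in one round.

## 4 Related Work

The use of redundant work to save communication in stencil computations is old; see Hong and Kung [4] and the history in [2]. The graph $G$, the mesh model problems and the aim of minimizing redundant work at a given latency are taken from Demmel, Hoemmen, Mohiyuddin and Yelick [2]. Theorem 3 shows that their PA2 has the best order of redundancy in its setting, over all partitions and any fixed number of rounds.

Schedules without redundancy are also well known. Krishnamoorthy et al. [7] develop both overlapped and split tiling. The swept rule of Alhubail, Wang and Williams [1] advances a 2D stencil by many steps with two exchanges. The tessellation of Yuan et al. [16] uses $d+1$ stages in $d$ dimensions. The early phases of PA3 are a graph version of these schemes, its last phase is overlapped tiling, and the brick pattern is Lebesgue's [8]. We claim no novelty for these ingredients. As far as we know, the partition of Section 2.3 and the matching bounds (1) are new.

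Earlier lower bounds address other quantities. Papadimitriou and Ullman [12] relate communication to time for the diamond graph. Scquizzato and Silvestri [13] bound the words moved by stencil computations, assuming that no vertex is recomputed. Solomonik, Carson, Knight and Demmel [14] trade synchronization against total work and words for Krylov bases. Their bounds involve the total work, which PA1 already keeps within a constant factor of optimal when $k\ll m$. They do not determine the redundant part.

Our lower bounds concern schedules of $G$. They do not cover methods that change the arithmetic, such as blocking covers [9] and the low rank kernels of [2, 6].

The topological background is Lebesgue's covering theorem [8] and its quantitative forms. Karasev [5] and Matdinov [10] proved a conjecture of Matoušek and Přívětivý [11]. In Matdinov's form, it says that if no $R+2$ labels meet in a grid cube of side $\lambda$, then some label occurs $\Omega(\lambda^{d-R})$ times. The identity (3) and the descent in Lemma 7 follow their proofs and Gromov's method [3]. What we add is the term for the total number of junctions, obtained by using one linear filling operator throughout the top degree.

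Vander Woude et al. [15] study partitions in which every small ball meets few parts. Here some balls must meet too many parts, and we determine how rare such balls can be.

## References

[1] M. Alhubail, Q. Wang and J. Williams. The swept rule for breaking the latency barrier in time advancing two-dimensional PDEs. arXiv:1602.07558, 2016.

[2] J. Demmel, M. Hoemmen, M. Mohiyuddin and K. Yelick. Avoiding communication in computing Krylov subspaces. Technical Report UCB/EECS-2007-123, UC Berkeley, 2007.

[3] M. Gromov. Singularities, expanders and topology of maps. Part 2: from combinatorics to topology via algebraic isoperimetry. *Geom. Funct. Anal.* 20 (2010), 416–526.

[4] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. In *Proc. STOC*, 1981.

[5] R. N. Karasev. An analogue of Gromov's waist theorem for coloring the cube. arXiv:1109.1078, 2011.

[6] N. Knight, E. Carson and J. Demmel. Exploiting data sparsity in parallel matrix powers computations. Technical Report UCB/EECS-2013-47, UC Berkeley, 2013.

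[7] S. Krishnamoorthy, M. Baskaran, U. Bondhugula, J. Ramanujam, A. Rountev and P. Sadayappan. Effective automatic parallelization of stencil computations. In *Proc. PLDI*, 2007.

[8] H. Lebesgue. Sur les correspondances entre les points de deux espaces. *Fund. Math.* 2 (1921).

[9] C. E. Leiserson, S. Rao and S. Toledo. Efficient out-of-core algorithms for linear relaxation using blocking covers. *J. Comput. System Sci.* 54 (1997).

[10] M. Matdinov. Size of components of a cube coloring. arXiv:1111.3911, 2011.

[11] J. Matoušek and A. Přívětivý. Large monochromatic components in two-colored grids. *SIAM J. Discrete Math.* 22 (2008), 295–311.

[12] C. H. Papadimitriou and J. D. Ullman. A communication-time tradeoff. *SIAM J. Comput.* 16 (1987).

[13] M. Scquizzato and F. Silvestri. Communication lower bounds for distributed-memory computations. arXiv:1307.1805, 2013.

[14] E. Solomonik, E. Carson, N. Knight and J. Demmel. Trade-offs between synchronization, communication, and computation in parallel linear algebra computations. *ACM Trans. Parallel Comput.* 3 (2016).

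[15] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.

[16] L. Yuan, Y. Zhang, P. Guo and S. Huang. Tessellating stencils. In *Proc. SC*, 2017.
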